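\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ES}{\mathcal{S}}
\newcommand{\inner}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normq}[1]{\|#1\|^2}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short convergence proof for a relative-error inexact ADMM\\
with inertial effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alves and Geremia introduced an inertial alternating direction method of
multipliers (ADMM) whose second subproblem is solved up to a relative error.
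They proved that it converges under the Alvarez--Attouch summability
condition. We give a short, self-contained proof of that theorem: a change of
variables removes the inertia and leaves one telescoping inequality. The same
inequality yields their explicit convergence criteria and their pointwise and
ergodic rates, under weaker hypotheses and with smaller bounds.

\medskip\noindent
Mathematics Subject Classification: 90C25, 47H05, 65K05.

\medskip\noindent
Key words: ADMM, relative error, inertial algorithms, quasi-Fej\'er
sequences, iteration-complexity.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\minimize_{x\in\HH}\; f(x)+g(Lx).
\end{equation}
Here $\HH$ and $\GG$ are Euclidean spaces, the map $L:\HH\to\GG$ is linear,
and the functions $f:\HH\to(-\infty,\infty]$ and $g:\GG\to(-\infty,\infty]$
are proper, convex and lower semicontinuous.

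The ADMM treats \eqref{eq:prob} by alternating between a subproblem in $f$ and
a subproblem in $g$. In the variant of Alves and Geremia~\cite{AG}, each
iteration starts from an extrapolated point, and the subproblem in $g$ is
solved only until a relative-error test is met. Their main convergence result
is \cite[Theorem~4.2]{AG}. Our purpose is to prove it more simply, and to
obtain the other three theorems of \cite{AG} from the same argument.

\head{Organization of the paper.}
Section~\ref{sec:mot} explains the idea and its relation to earlier work.
Section~\ref{sec:alg} recalls the algorithm and analyzes one iteration.
Section~\ref{sec:conv} treats convergence, and Section~\ref{sec:rates} treats
rates. Appendix~\ref{sec:app} proves the standard facts on
$\varepsilon$-subgradients that we use. The proof of the main theorem consists
of Lemma~\ref{lem:step}, Lemma~\ref{lem:u} and the two paragraphs following
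the statement of Theorem~\ref{th:main}. Our four theorems carry the same
numbers as their counterparts in \cite{AG}.

\section{Motivation, related works and contributions}\label{sec:mot}

\noindent{\bf Motivation.}
In \cite{AG}, the main theorem rests on seven lemmas (3.2--3.5, 4.1, A.1 and
A.2). Three of them compare several residuals of one iteration, in order to
show that the iteration moves the extrapolated point closer to every solution.
The other four handle the inertia and the passage to the limit. Both parts can
be shortened. The two subproblems have the same algebraic form, so one identity
applied twice covers the first part. For the second part, we measure distances
from a different sequence.

\head{The extended-solution set.}
Write $F(z):=f^*(-L^*z)$, so that the dual of \eqref{eq:prob} amounts to
minimizing $F+g^*$. The iterates will converge to a point of
\[
\ES:=\{(z,w)\in\GG^2 \mid -w\in\partial F(z),\ w\in\partial g^*(z)\}.
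\]
As in \cite{AG}, \emph{we assume throughout that $\ES\neq\emptyset$.} The
chain rule $\partial F=-L\circ\partial f^*\circ(-L^*)$ is also assumed in
\cite{AG}. It ensures that, for $(z,w)\in\ES$, one has $w=Lx$ for some solution
$x$ of \eqref{eq:prob}. Our proofs do not need it.

\head{Inertial algorithms.}
An inertial method computes $p_{k+1}$ from
$\wh p_k=p_k+\alpha_k(p_k-p_{k-1})$. The usual analysis is due to Alvarez and
Attouch~\cite{AA}. For a solution $p$ and $h_k=\normq{p_k-p}$, it leads to a
second-order inequality
\begin{equation}\label{eq:AA}
h_{k+1}-h_k+s_k\le\alpha_k(h_k-h_{k-1})
+\alpha_k(1+\alpha_k)\normq{p_k-p_{k-1}},
\end{equation}
where $s_k\ge0$ is a residual. When $\alpha_k$ varies, \eqref{eq:AA} does not
telescope. One therefore proves that the positive parts of $h_k-h_{k-1}$ are
summable, deduces that $(h_k)$ converges and $s_k\to0$, and invokes Opial's
lemma~\cite{Op}. To get explicit conditions on the parameters, one then builds
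a separate Lyapunov function, using $\alpha_k\le\alpha_{k+1}$.

We follow instead the point
\[
u_k=p_k+(\alpha_k+\alpha_k\alpha_{k+1}
+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots)(p_k-p_{k-1}),
\]
at which the iterates would come to rest if only extrapolations were performed
from step $k$ on. Extrapolation does not move this point, and $\normq{u_k-p}$
satisfies a first-order inequality that can be summed directly.

\head{Main contributions.}
We prove \cite[Theorem~4.2]{AG} in full from two short lemmas. The proof needs
no comparison of residuals, no second-order recursion and no auxiliary lemma on
sequences. Its key inequality, \eqref{eq:key} below, also gives
\cite[Theorems~4.4, 5.2 and 5.4]{AG}, with no second Lyapunov function. Three
hypotheses are weakened along the way:
\begin{itemize}
\item[(i)] One of the two bounds in the error test can be dropped.
\item[(ii)] The explicit upper bound on the inertial parameters is larger, and
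it does not depend on the error tolerance.
\item[(iii)] The inertial parameters need not be monotone. (For the ergodic
rate we take them constant, as \cite{AG} does.)
\end{itemize}

\head{Related works.}
The analysis in \cite{AG} draws on \cite{AEGM,Sv21}. For $p\in\ES$, the
inequality of Lemma~\ref{lem:step} is essentially Svaiter's estimate for an
inexact Douglas--Rachford step \cite[Lemma~2.3 and the proof of
Lemma~4.1]{Sv18}, and we only shorten its derivation. The shortest earlier
route to the main theorem that we know of would combine that estimate with the
argument based on \eqref{eq:AA}, as presented in \cite{AA,AM,MFP}.

The sequence $(u_k)$ is not new. It is the auxiliary sequence in the
function-value analysis of accelerated methods~\cite{BT}, and it is also used
for the heavy-ball method~\cite{Def,GFJ}. For general $\alpha_k$, it and the
weights \eqref{eq:lambda} appear in the work of Attouch and Cabot~\cite{AC18},
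who use the same weights for monotone inclusions in~\cite{AC20}. What we exploit
is that the Alvarez--Attouch condition makes $(u_k)$ quasi-Fej\'er monotone,
with no function values involved. The closing step of the main proof is the
usual one for such sequences~\cite{Com}.

Our parameter condition \eqref{eq:rho} is the one obtained for inertial
Krasnoselskii--Mann iterations with nondecreasing $\alpha_k$ in
\cite[(18)]{MFP}. See \cite{AC20,MRV} for other classes of inertial parameters.
The ergodic residuals are of the type used by Monteiro and Svaiter~\cite{MS}.
None of the results just cited is assumed in our proofs.

\head{General notation.}
For $\gamma>0$ and $p=(z,w)\in\GG^2$, let
$\normq{p}_\gamma:=\gamma^{-1}\normq{z}+\gamma\normq{w}$. We omit the
subscript when $\gamma=1$. A star marks the Fenchel conjugate of a function or
the adjoint of a linear map. The inclusion
$\xi\in\partial_\varepsilon\varphi(\zeta)$ means that
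$\varphi(\zeta')\ge\varphi(\zeta)+\inner{\xi}{\zeta'-\zeta}-\varepsilon$ for
all $\zeta'$, and $\partial\varphi:=\partial_0\varphi$. Expanding the squares
shows that, for vectors $a,a',c$ and any real $t$,
\begin{align}
\normq{a-c}+\normq{a'-c}&=\normq{a+a'-c}+\normq{c}-2\inner{a}{a'},
\label{eq:id1}\\
\normq{a+tc}&=(1-t)\normq{a}+t\normq{a+c}+t(t-1)\normq{c}.
\label{eq:id2}
\end{align}

\section{The algorithm and a preliminary result}\label{sec:alg}

The method under study is \cite[Algorithm~1]{AG}.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
{\bf Algorithm 1. The inexact inertial ADMM of Alves and Geremia}

\smallskip
Fix $\alpha,\sigma\in[0,1)$, $\tau\in(0,1)$, $\gamma>0$ and
$p_0=p_{-1}\in\GG^2$. Write $p_k=(z_k,y_k)$. For $k=0,1,\dots$:
\begin{itemize}
\item[(1)] Pick $\alpha_k\in[0,\alpha]$ and form
$\wh p_k=(\wh z_k,\wh y_k):=p_k+\alpha_k(p_k-p_{k-1})$.
\item[(2)] Find
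\[
x_k\in\argmin_{x\in\HH}\Big\{f(x)+\inner{\wh z_k}{Lx-\wh y_k}
+\frac{\gamma}{2}\normq{Lx-\wh y_k}\Big\}.
\]
\item[(3)] Find $\wt y_k\in\GG$, $\varepsilon_k\ge0$ and
$v_k\in\partial_{\varepsilon_k}g(\wt y_k)$ for which
$e_k:=v_k-\wh z_k+\gamma(\wt y_k-Lx_k)$ satisfies
\begin{equation}\label{eq:test}
\normq{e_k}+2\gamma\varepsilon_k\le\sigma^2
\min\big\{\gamma^2\normq{Lx_k-\wh y_k},\ \normq{v_k-\wh z_k}\big\}.
\end{equation}
\item[(4)] Update
\[
z_{k+1}=\wh z_k+\tau\gamma(Lx_k-\wt y_k),\qquad
y_{k+1}=(1-\tau)\wh y_k+\frac{\tau}{\gamma}(\wh z_k+\gamma Lx_k-v_k).
\]
\end{itemize}
\end{minipage}}

\medskip\noindent
We fix an infinite run of Algorithm~1 and put
$z'_k:=\wh z_k+\gamma(Lx_k-\wh y_k)$. Three remarks prepare the analysis.
\begin{itemize}
\item[(i)] The optimality condition in step (2) is
$-L^*z'_k\in\partial f(x_k)$, that is, $x_k\in\partial f^*(-L^*z'_k)$. Thus
$F(z'_k)$ is finite and $F(z)\ge F(z'_k)-\inner{Lx_k}{z-z'_k}$ for all $z$.
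Together with step (3) and Lemma~\ref{lem:app}(a), this gives
\begin{equation}\label{eq:incl}
-Lx_k\in\partial F(z'_k),\qquad \wt y_k\in\partial_{\varepsilon_k}g^*(v_k).
\end{equation}

\item[(ii)] It suffices to treat $\gamma=1$. Indeed, dividing $f$, $g$, $z_k$,
$\wh z_k$, $z'_k$, $v_k$, $e_k$ and $\varepsilon_k$ by $\gamma$ produces a run
with $\gamma=1$. Its extended-solution set is
$\{(z/\gamma,w)\mid(z,w)\in\ES\}$, and
$\normq{(z/\gamma,w)}=\gamma^{-1}\normq{(z,w)}_\gamma$. Both sides of each
estimate in our theorems are therefore divided by $\gamma$. \emph{We state the
theorems and their assumptions for general $\gamma$, and take $\gamma=1$
everywhere else.}

\item[(iii)] Define the residuals
\[
b_k:=Lx_k-\wh y_k\in\GG,\qquad r_k:=(Lx_k-\wt y_k,\ z'_k-v_k)\in\GG^2.
\]
By the definitions of $z'_k$ and $e_k$, and by step (4),
\begin{equation}\label{eq:form}
\wh p_k=(z'_k-b_k,\ Lx_k-b_k),\qquad
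\wh p_k+r_k=(v_k-e_k,\ \wt y_k-e_k),\qquad
p_{k+1}=\wh p_k+\tau r_k.
\end{equation}
We shall use only the first bound in \eqref{eq:test}, namely
\begin{equation}\label{eq:weak}
\normq{e_k}+2\varepsilon_k\le\sigma^2\normq{b_k}.
\end{equation}
\end{itemize}

The progress made in one iteration is measured by
\begin{align*}
s_k&:=\tau(1-\sigma^2)\normq{b_k}+\tau(1-\tau)\normq{r_k},\\
\Gamma_k(p)&:=\big[\varepsilon_k+\inner{v_k-z}{\wt y_k-w}\big]
+\inner{z'_k-z}{w-Lx_k},\qquad p=(z,w)\in\GG^2.
\end{align*}

\begin{lemma}\label{lem:step}
For all $k\ge0$ and $p\in\GG^2$,
\[
\normq{p_{k+1}-p}+s_k+2\tau\Gamma_k(p)\le\normq{\wh p_k-p}.
\]
Moreover, $\Gamma_k(p)\ge0$ when $p\in\ES$.
\end{lemma}

\begin{proof}
Let $p=(z,w)$. Apply \eqref{eq:id1} with $(a,a',c)$ equal to
$(v_k-z,\ \wt y_k-w,\ e_k)$, and then to $(z'_k-z,\ Lx_k-w,\ b_k)$. By
\eqref{eq:form}, the left-hand sides are $\normq{\wh p_k+r_k-p}$ and
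$\normq{\wh p_k-p}$. In both cases $a+a'-c=\wh z_k+Lx_k-z-w$. Subtracting and
using \eqref{eq:weak}, we get
\[
\normq{\wh p_k+r_k-p}-\normq{\wh p_k-p}
=\normq{e_k}+2\varepsilon_k-\normq{b_k}-2\Gamma_k(p)
\le-(1-\sigma^2)\normq{b_k}-2\Gamma_k(p).
\]
Inserting this into \eqref{eq:id2}, with $(a,c,t)=(\wh p_k-p,\,r_k,\,\tau)$,
proves the inequality. If $p\in\ES$, both summands of $\Gamma_k(p)$ are
nonnegative by \eqref{eq:incl} and monotonicity (Lemma~\ref{lem:app}(b)).
\end{proof}

\section{Asymptotic convergence of Algorithm 1}\label{sec:conv}

We now remove the inertia. For $k\ge0$, let $\Delta_k:=p_k-p_{k-1}$ and
\begin{equation}\label{eq:lambda}
\lambda_k:=1+\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\cdots,\qquad
u_k:=p_k+\lambda_k\alpha_k\Delta_k.
\end{equation}
The whole run is fixed, so these definitions make sense even if the $\alpha_k$
were chosen adaptively. We have $u_0=p_0$ and
\begin{equation}\label{eq:rec}
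1\le\lambda_k\le\frac1{1-\alpha},\qquad
\lambda_k-1=\alpha_{k+1}\lambda_{k+1},\qquad\text{hence}\qquad
u_{k+1}=p_k+\lambda_k\Delta_{k+1}.
\end{equation}
In words, the dilation with center $p_k$ and ratio $\lambda_k$ sends $\wh p_k$
to $u_k$ and $p_{k+1}$ to $u_{k+1}$.

\begin{lemma}\label{lem:u}
For all $k\ge0$ and $p\in\GG^2$,
\begin{equation}\label{eq:key}
\normq{u_{k+1}-p}+\lambda_k\big(s_k+2\tau\Gamma_k(p)\big)\le\normq{u_k-p}+E_k,
\end{equation}
where $E_k:=\lambda_k(\lambda_k-1)
\big(\normq{\Delta_{k+1}}-\normq{\alpha_k\Delta_k}\big)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:id2} with $a=p_k-p$ and $t=\lambda_k$, first to
$c=\Delta_{k+1}$ and then to $c=\alpha_k\Delta_k$. Subtracting gives
\[
\normq{u_{k+1}-p}-\normq{u_k-p}
=\lambda_k\big(\normq{p_{k+1}-p}-\normq{\wh p_k-p}\big)+E_k.
\]
Now use Lemma~\ref{lem:step}.
\end{proof}

\begin{theorem}[Convergence under the summability condition]\label{th:main}
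Suppose that a run of Algorithm~1 satisfies
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\alpha_k\normq{p_k-p_{k-1}}_\gamma<\infty.
\end{equation}
Then, for some $(z_\infty,w_\infty)\in\ES$, the sequences $(z_k)$ and $(v_k)$
converge to $z_\infty$, and the sequences $(y_k)$, $(Lx_k)$ and $(\wt y_k)$
converge to $w_\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:rec}, $E_k\le(1-\alpha)^{-2}\alpha_{k+1}\normq{\Delta_{k+1}}$.
Summing \eqref{eq:key} therefore gives, for $p\in\ES$ and $m>n\ge0$,
\begin{equation}\label{eq:tail}
\normq{u_m-p}+\sum_{k=n}^{m-1}s_k\le\normq{u_n-p}
+\frac1{(1-\alpha)^2}\sum_{k>n}\alpha_k\normq{\Delta_k}.
\end{equation}
The case $n=0$ shows that $(u_k)$ is bounded and that $s_k\to0$. Hence
$b_k\to0$ and $r_k\to0$, and then $e_k\to0$ and $\varepsilon_k\to0$ by
\eqref{eq:weak}. Also $\alpha_k\Delta_k\to0$, by \eqref{eq:sum} and
$\alpha_k^2\le\alpha_k$. In view of \eqref{eq:form} and \eqref{eq:lambda}, the
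difference between any two of the sequences
\begin{equation}\label{eq:five}
u_k,\qquad p_k,\qquad \wh p_k,\qquad (z'_k,Lx_k),\qquad (v_k,\wt y_k)
\end{equation}
tends to zero.

Choose a subsequence $(u_{n_j})$ with a limit $p_\infty=(z_\infty,w_\infty)$.
Passing to the limit along it in \eqref{eq:incl} (Lemma~\ref{lem:app}(c)) shows
that $p_\infty\in\ES$. So we may take $p=p_\infty$ and $n=n_j$ in
\eqref{eq:tail}. The right-hand side then tends to zero as $j\to\infty$, and it
bounds $\normq{u_m-p_\infty}$ for every $m>n_j$. Thus $u_m\to p_\infty$, and
all five sequences in \eqref{eq:five} converge to $p_\infty$.
\end{proof}

This completes the proof of the main theorem. We turn to conditions that
guarantee \eqref{eq:sum}. The first two below are those of \cite{AG}. The third
will turn out to be weaker than the second.

\head{Assumption A:} there is $\theta\in(0,1)$ such that
$\alpha_k\normq{p_k-p_{k-1}}_\gamma\le\theta^k$ for all large $k$.

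\head{Assumption B:} $(\alpha_k)$ is nondecreasing and $\alpha<\beta$, where
\[
\beta:=\frac{2\eta}{1+2\eta+\sqrt{1+8\eta}},\qquad
\eta:=\frac{(1-\tau)(1-\sigma)^2}{4\tau}.
\]

\head{Assumption B$'$:} the parameters $\alpha$ and $\tau$ satisfy
\begin{equation}\label{eq:rho}
\rho:=\frac{\tau}{1-\tau}\cdot\frac{\alpha(1+\alpha)}{(1-\alpha)^2}<1.
\end{equation}

To see that B implies B$'$, let $q(t):=\eta(1-t)^2-t(1+t)$. This function is
strictly decreasing on $[0,1]$ and vanishes at $\beta\in(0,1)$. Since
$\eta\le(1-\tau)/\tau$, Assumption B gives
$\frac{1-\tau}{\tau}(1-\alpha)^2-\alpha(1+\alpha)\ge q(\alpha)>0$. Hence
$\rho<1$ and
\begin{equation}\label{eq:compare}
\frac1{1-\rho}\le1+\frac{\alpha(1+\alpha)}{q(\alpha)}.
\end{equation}
The two assumptions can be far apart. For $\tau=1/2$ and $\sigma=0.99$,
Assumption B forces $\alpha<2.5\cdot10^{-5}$, whereas B$'$ allows every
$\alpha<1/3$.

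Under B$'$, the residuals in \eqref{eq:key} absorb the error terms.

\begin{lemma}\label{lem:absorb}
Under Assumption B\/$'$, for all $k\ge0$ and $p\in\GG^2$,
\begin{equation}\label{eq:global}
\normq{u_{k+1}-p}+\sum_{j=0}^k\lambda_j\big((1-\rho)s_j+2\tau\Gamma_j(p)\big)
\le\normq{p_0-p}.
\end{equation}
Moreover, $\sum_{j=0}^\infty\normq{\Delta_j}<\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:form}, $\Delta_{j+1}=\alpha_j\Delta_j+\tau r_j$. Let $V,W,R\ge0$
be the weighted $\ell^2$ norms of these three terms:
\[
V^2:=\sum_{j=0}^k\lambda_j\normq{\Delta_{j+1}},\qquad
W^2:=\sum_{j=0}^k\lambda_j\normq{\alpha_j\Delta_j},\qquad
R^2:=\sum_{j=0}^k\lambda_j\normq{\tau r_j}.
\]
For $j\ge1$, \eqref{eq:rec} gives
$\lambda_j\alpha_j^2=\alpha_j(\lambda_{j-1}-1)\le\alpha^2\lambda_{j-1}$. As
$\Delta_0=0$, it follows that $W\le\alpha V$. The triangle inequality
$V\le W+R$ and the definition of $s_j$ now yield
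\begin{equation}\label{eq:VR}
V\le\frac{R}{1-\alpha},\qquad
R^2\le\frac{\tau}{1-\tau}\sum_{j=0}^k\lambda_js_j.
\end{equation}
Next,
$E_j=\lambda_j(\lambda_j-1)\inner{\tau r_j}{\Delta_{j+1}+\alpha_j\Delta_j}$
and $0\le\lambda_j-1\le\alpha/(1-\alpha)$. By the Cauchy--Schwarz inequality,
\[
\sum_{j=0}^kE_j\le\frac{\alpha}{1-\alpha}\,R\,(V+W)
\le\frac{\alpha(1+\alpha)}{(1-\alpha)^2}\,R^2
\le\rho\sum_{j=0}^k\lambda_js_j.
\]
Summing \eqref{eq:key} now proves \eqref{eq:global}. For $p\in\ES$,
\eqref{eq:global} bounds $\sum_{j\le k}\lambda_js_j$ independently of $k$. By
\eqref{eq:VR}, the same is then true of
$\sum_{j\le k}\normq{\Delta_{j+1}}\le V^2$.
\end{proof}

\begin{theorem}[Convergence under explicit conditions]\label{th:explicit}
Each of Assumptions A, B and B\/$'$ implies the conclusions of
Theorem~\ref{th:main}.
\end{theorem}

\begin{proof}
Under A, \eqref{eq:sum} holds by comparison with a geometric series. Under
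B$'$, and hence under B, it holds by Lemma~\ref{lem:absorb}.
\end{proof}

\section{Global convergence rates of Algorithm 1}\label{sec:rates}

Both rates come from \eqref{eq:global}. The set $\ES$ is closed by
Lemma~\ref{lem:app}(c). Let $p^*\in\ES$ be nearest to $p_0$ in the norm
$\norm{\cdot}_\gamma$, and let $d_0:=\norm{p_0-p^*}_\gamma$. Under Assumption
B$'$, put
\[
M:=\frac1{\tau(1-\rho)\min\{1-\tau,\,1-\sigma^2\}},\qquad
N:=\frac{2(1-\alpha)}{\tau}.
\]

\begin{lemma}\label{lem:ball}
Under Assumption B\/$'$, all the points $u_k$, $p_k$ and $\wh p_k$ lie in the
closed ball with center $p^*$ and radius $d_0$, and
\[
\sum_{j=0}^\infty\big(\normq{b_j}+\normq{r_j}\big)\le Md_0^2.
\]
\end{lemma}

\begin{proof}
Taking $p=p^*$ in \eqref{eq:global} gives the claim about $u_k$ and, since
$\lambda_j\ge1$, the bound on the series. By \eqref{eq:lambda} and
\eqref{eq:rec}, $\wh p_k$ lies on the segment $[p_k,u_k]$ and $p_{k+1}$ lies on
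the segment $[p_k,u_{k+1}]$. The remaining claims follow by induction.
\end{proof}

\begin{theorem}[Pointwise rate]\label{th:point}
Under Assumption B\/$'$, for each $k\ge0$ there is $i\in\{0,\dots,k\}$ such
that $-Lx_i\in\partial F(z'_i)$, $\wt y_i\in\partial_{\varepsilon_i}g^*(v_i)$
and
\begin{equation}\label{eq:point}
\gamma\normq{Lx_i-\wt y_i}+\frac1\gamma\normq{z'_i-v_i}\le\frac{Md_0^2}{k+1},
\qquad
\varepsilon_i\le\frac{\sigma^2Md_0^2}{2(k+1)}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ball}, some $i\le k$ satisfies
$\normq{b_i}+\normq{r_i}\le Md_0^2/(k+1)$. Now use \eqref{eq:incl}, the
definition of $r_i$ and \eqref{eq:weak}.
\end{proof}

For the ergodic rate, let $x^a_k$, $\wt y^a_k$, $z'^a_k$ and $v^a_k$ be the
arithmetic means of $x_j$, $\wt y_j$, $z'_j$ and $v_j$ over $0\le j\le k$.
Following \cite{AG}, set
\[
\delta^a_k:=\frac1{k+1}\sum_{j=0}^k\inner{z'_j}{L(x^a_k-x_j)},\qquad
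\varepsilon^a_k:=\frac1{k+1}\sum_{j=0}^k
\big[\varepsilon_j+\inner{\wt y_j}{v_j-v^a_k}\big].
\]

\begin{lemma}\label{lem:erg}
For all $k\ge0$, the numbers $\delta^a_k$ and $\varepsilon^a_k$ are
nonnegative, and
\begin{gather}
-Lx^a_k\in\partial_{\delta^a_k}F(z'^a_k),\qquad
\wt y^a_k\in\partial_{\varepsilon^a_k}g^*(v^a_k),\label{eq:ergincl}\\
\sum_{j=0}^k\Gamma_j(v^a_k,Lx^a_k)=(k+1)(\delta^a_k+\varepsilon^a_k).
\label{eq:erggap}
\end{gather}
\end{lemma}

\begin{proof}
Expanding the inner products shows that
$(k+1)\delta^a_k=\sum_{j\le k}\inner{-Lx_j}{z'_j-z'^a_k}$. Hence
Lemma~\ref{lem:app}(d), applied to \eqref{eq:incl}, gives the signs and
\eqref{eq:ergincl}. Identity \eqref{eq:erggap} follows from the definition of
$\Gamma_j$, because $\sum_{j\le k}(v_j-v^a_k)=0$ and
$\sum_{j\le k}(x^a_k-x_j)=0$.
\end{proof}

\begin{theorem}[Ergodic rate]\label{th:erg}
Let Assumption B\/$'$ hold and let $\alpha_k\equiv\alpha$. Then, for all
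$k\ge0$, the inclusions \eqref{eq:ergincl} hold with
$\delta^a_k,\varepsilon^a_k\ge0$, and
\begin{equation}\label{eq:erg}
\gamma\normq{Lx^a_k-\wt y^a_k}+\frac1\gamma\normq{z'^a_k-v^a_k}
\le\frac{N^2d_0^2}{(k+1)^2},\qquad
\delta^a_k+\varepsilon^a_k\le\frac{N\big(2+\sqrt{3M}\big)d_0^2}{k+1}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:erg}, only \eqref{eq:erg} needs proof. Here
$\tau\lambda_j=2/N$ for all $j$, so
$u_{j+1}-u_j=\lambda_j(\Delta_{j+1}-\alpha_j\Delta_j)=(2/N)r_j$. By
Lemma~\ref{lem:ball}, $\norm{u_{k+1}-p_0}\le2d_0$. Therefore
$\norm{r_0+\dots+r_k}\le Nd_0$, which is the first bound.

Next, \eqref{eq:form} gives
$(v_j,Lx_j)-\wh p_j=(e_j,b_j)+(Lx_j-\wt y_j,\,0)$. By \eqref{eq:weak} and
Lemma~\ref{lem:ball}, the norm of this vector is at most
$\sqrt2\norm{b_j}+\norm{r_j}\le\sqrt{3M}\,d_0$, and
$\norm{\wh p_j-p_0}\le2d_0$. Averaging, we see that $p:=(v^a_k,Lx^a_k)$
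satisfies $\norm{p-p_0}\le(2+\sqrt{3M})d_0$. For this $p$, \eqref{eq:global}
and \eqref{eq:erggap} give
\begin{align*}
\frac{4(k+1)}{N}(\delta^a_k+\varepsilon^a_k)
&\le\normq{p_0-p}-\normq{u_{k+1}-p}\\
&\le2\norm{p_0-p}\,\norm{u_{k+1}-p_0}\le4\big(2+\sqrt{3M}\big)d_0^2.
\qedhere
\end{align*}
\end{proof}

\head{Remark:} Theorems~\ref{th:point} and \ref{th:erg} contain those of
\cite{AG}, constants included. There Assumption B is required, and the four
right-hand sides in \eqref{eq:point} and \eqref{eq:erg} are, in order,
\[
\frac{2Cd_0^2}{k},\qquad\frac{\sigma^2Cd_0^2}{2k},\qquad
\frac{D^2d_0^2}{k^2},\qquad
\Big(\frac{\alpha(1+\alpha)}{\tau(1-\alpha)q(\alpha)}
+D(1+2\sqrt3)\sqrt C\Big)\frac{d_0^2}{k},
\]
with
\[
K=1+\frac{2\alpha(1+\alpha)}{(1-\alpha)^2q(\alpha)},\qquad
C=\frac{K}{\tau(1-\tau)(1-\sigma)^2},\qquad
D=\frac{1+\alpha}{\tau}\big(1+\sqrt K\big).
\]
By \eqref{eq:compare}, $1/(1-\rho)\le K$. Since
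$\min\{1-\tau,1-\sigma^2\}\ge(1-\tau)(1-\sigma)^2$, it follows that $M\le C$.
Also $N\le2/\tau\le D$. Finally $C\ge4$, so
$2+\sqrt{3M}\le(1+\sqrt3)\sqrt C$. Each of our four bounds is thus at most the
corresponding bound in \cite{AG}.

\appendix
\section{Auxiliary results}\label{sec:app}

The following facts are standard, and \cite{AG} uses them too. Item (d) is
needed only for the ergodic rate.

\begin{lemma}\label{lem:app}
Let $\varphi$ be a proper, convex, lower semicontinuous function on a Euclidean
space, and let $\xi_j\in\partial_{\varepsilon_j}\varphi(\zeta_j)$ for $j\ge0$.
\begin{itemize}
\item[\rm(a)] $\xi\in\partial_\varepsilon\varphi(\zeta)$ if and only if
$\zeta\in\partial_\varepsilon\varphi^*(\xi)$.
\item[\rm(b)] If $\xi\in\partial\varphi(\zeta)$, then
$\varepsilon_j+\inner{\zeta_j-\zeta}{\xi_j-\xi}\ge0$.
\item[\rm(c)] If $(\zeta_j,\xi_j,\varepsilon_j)\to(\zeta,\xi,0)$, then
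$\xi\in\partial\varphi(\zeta)$.
\item[\rm(d)] Let $\bar\zeta$, $\bar\xi$ and $\bar\varepsilon$ be the means of
$\zeta_j$, $\xi_j$ and $\varepsilon_j+\inner{\xi_j}{\zeta_j-\bar\zeta}$ over
$0\le j\le k$. Then $\bar\varepsilon\ge0$ and
$\bar\xi\in\partial_{\bar\varepsilon}\varphi(\bar\zeta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\varphi^{**}=\varphi$ \cite[Theorem~12.2]{Roc}, both inclusions in (a)
say that $\varphi(\zeta)+\varphi^*(\xi)\le\inner{\xi}{\zeta}+\varepsilon$. For
the other items, note that $\varphi(\zeta_j)$ is finite and that
\[
\varphi(\zeta')\ge\varphi(\zeta_j)+\inner{\xi_j}{\zeta'-\zeta_j}-\varepsilon_j
\qquad\text{for all }\zeta'.
\]
For (b), take $\zeta'=\zeta$ and add
$\varphi(\zeta_j)\ge\varphi(\zeta)+\inner{\xi}{\zeta_j-\zeta}$. For (c), let
$j\to\infty$ and use lower semicontinuity. For (d), average over $j$ and use
convexity to get
$\varphi(\zeta')\ge\varphi(\bar\zeta)+\inner{\bar\xi}{\zeta'-\bar\zeta}
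-\bar\varepsilon$. The choice $\zeta'=\bar\zeta$ shows that
$\bar\varepsilon\ge0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA} F. Alvarez and H. Attouch. An inertial proximal method for maximal
monotone operators via discretization of a nonlinear oscillator with damping.
\emph{Set-Valued Anal.}, 9:3--11, 2001.

\bibitem{AEGM} M. M. Alves, J. Eckstein, M. Geremia and J. G. Melo.
Relative-error inertial-relaxed inexact versions of Douglas-Rachford and ADMM
splitting algorithms. \emph{Comput. Optim. Appl.}, 75:389--422, 2020.

\bibitem{AG} M. M. Alves and M. Geremia. A relative-error inexact ADMM
splitting algorithm for convex optimization with inertial effects.
arXiv:2409.10311, 2024.

\bibitem{AM} M. M. Alves and R. T. Marcavillaca. On inexact relative-error
hybrid proximal extragradient, forward-backward and Tseng's modified
forward-backward methods with inertial effects. arXiv:1812.02138, 2018.

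\bibitem{AC18} H. Attouch and A. Cabot. Convergence rates of inertial
forward-backward algorithms. \emph{SIAM J. Optim.}, 28:849--874, 2018.

\bibitem{AC20} H. Attouch and A. Cabot. Convergence of a relaxed inertial
proximal algorithm for maximally monotone operators. \emph{Math. Program.},
184:243--287, 2020.

\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding
algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.},
2:183--202, 2009.

\bibitem{Com} P. L. Combettes. Quasi-Fej\'erian analysis of some optimization
algorithms. In \emph{Inherently Parallel Algorithms in Feasibility and
Optimization and Their Applications}, pages 115--152. Elsevier, 2001.

\bibitem{Def} A. Defazio. Momentum via primal averaging: theoretical insights
and learning rate schedules for non-convex optimization. arXiv:2010.00406,
2020.

\bibitem{GFJ} E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global
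convergence of the heavy-ball method for convex optimization. arXiv:1412.7457,
2014.

\bibitem{MFP} J. J. Maul\'en, I. Fierro and J. Peypouquet. Inertial
Krasnoselskii-Mann iterations. arXiv:2210.03791, version of August 2023.

\bibitem{MRV} J. J. Maul\'en, F. Rold\'an and C. Vega. Relaxed and inertial
nonlinear forward-backward algorithm. arXiv:2507.18856, 2025.

\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter. On the complexity of the
hybrid proximal extragradient method for the iterates and the ergodic mean.
\emph{SIAM J. Optim.}, 20:2755--2787, 2010.

\bibitem{Op} Z. Opial. Weak convergence of the sequence of successive
approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.},
73:591--597, 1967.

\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University
Press, 1970.

\bibitem{Sv18} B. F. Svaiter. A weakly convergent fully inexact
Douglas-Rachford method with relative error tolerance. arXiv:1809.02312, 2018.

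\bibitem{Sv21} B. F. Svaiter. A partially inexact ADMM with $o(1/n)$ asymptotic
convergence rate, $O(1/n)$ complexity, and immediate relative error tolerance.
\emph{Optimization}, 70, 2021.

\end{thebibliography}

\end{document}
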